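# Perturbed-History Exploration with Arbitrary Reward Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-armed stochastic bandits whose mean rewards lie in an arbitrary class $\mathcal F$, which the agent can access only by least-squares fitting. We show that refitting on histories with i.i.d. pseudo-rewards suffices for nearly minimax exploration in every such problem. With polynomially many fits, our algorithm has $n$-round regret at most $\Lambda\,(R^*(n)+\sqrt n)$. Here $R^*(n)$ is the minimax regret of $\mathcal F$ with unlimited computation, and $\Lambda=\exp(O(\sqrt{\log K\log L}))$ for $L=\log(|\mathcal F|Kn)\le K$. In particular, $\Lambda=K^{o(1)}$ whenever $L=K^{o(1)}$. We assume no linearity, convexity, or bound on the eluder dimension. We also prove that, for algorithms that access $\mathcal F$ only by fitting, $\Lambda$ is optimal up to the constant in the exponent.

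## 1 Introduction

In a *structured bandit*, an agent repeatedly pulls one of $K$ arms and observes a noisy reward. The vector of mean rewards lies in a class $\mathcal F$, such as a linear model, a tree ensemble, or a neural network. The class lets the agent learn about one arm by pulling others, so the best possible regret can be far below the unstructured rate $\sqrt{Kn}$. For many classes, however, the only operation available in practice is fitting a model to data.

Kveton et al. [2019a] proposed to explore with this operation alone. Their *perturbed-history exploration* (PHE) mixes random pseudo-rewards into the history and refits. They analyzed independent arms, but their motivation was complex models, where confidence sets and posteriors are out of reach.

For arbitrary classes, two kinds of guarantees are now known. Algorithms based on the decision-estimation coefficient come close to the minimax regret [Foster et al., 2021; 2023]. They need *online* regression, whose generic implementation keeps a weight for every model. Algorithms based on ordinary fitting have regret bounds in terms of $K$, the eluder dimension, or a coverage coefficient [Russo and Van Roy, 2013; Simchi-Levi and Xu, 2022; Qin and Zhang, 2026]. These bounds can exceed the minimax regret by a power of $K$. Simulating online regression by fitting does not close the gap: on $K$ known points, a learner limited to polynomially many fits can be forced to make $\Omega(\sqrt K)$ mistakes [Wu, 2026].

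In this work, we close the gap up to a subpolynomial factor, and we show that this factor is necessary. Our pseudo-rewards serve to *use up the flexibility of the class*. A class with $\log|\mathcal F|\le L$ can profit from only $O(L)$ out of $m$ randomly signed pseudo-rewards. Once these are in the history, few arms can absorb one more pseudo-reward at a small cost in fit. On the other arms, we show that only $O(L)$ prediction errors can be found and recorded. The few flexible arms are passed to a new level, where we sample some of them, fit a new model, and repeat.

Our contributions are as follows. First, we give one algorithm that competes with the minimax regret of every class and accesses the class only through polynomially many fits (Theorem 1). To our knowledge, no earlier algorithm does both. Second, we prove a lower bound of the same form (Theorem 2). Together, the two results identify the price of exploring by refitting as $\exp(\Theta(\sqrt{\log K\log L}))$.

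## 2 Setting

We write $[K]=\{1,\dots,K\}$ and $\max f=\max_i f_i$. The letter $C$ denotes universal constants that may change from line to line.

There are $K\ge2$ arms, $n\ge2$ rounds, and a finite class $\mathcal F\subset[0,1]^K$ containing the unknown mean vector $\mu$. The rewards of arm $i$ are i.i.d. with mean $\mu_i$ and $1$-subgaussian noise, which includes all rewards in $[0,1]$. Let $I_t$ be the arm pulled in round $t$ and $\Delta_i=\max\mu-\mu_i$. The *cost* of a set of pulls is the sum of their gaps $\Delta_i$, and the regret is
$$R(n)=\mathbb E\sum_{t=1}^n\Delta_{I_t}.$$
Our benchmark is the *minimax regret* $R^*(n)=\inf\max_{\mu\in\mathcal F}R(n)$ under $\mathcal N(0,1)$ noise. The infimum is over all algorithms, with full knowledge of $\mathcal F$ and unlimited computation.

Our agent knows only $K$, $n$, and an integer $L\ge\max\{\log|\mathcal F|,\log(Kn)\}$. It accesses $\mathcal F$ through *fits*. A fit takes a list of arms $i_k$, labels $y_k\in\mathbb R$, and weights $a_k\ge0$, and returns some
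$$f\in\arg\min_{f\in\mathcal F}\sum_k a_k(f_{i_k}-y_k)^2 .$$
Ties may be broken arbitrarily.

## 3 Nested Perturbed-History Exploration

Our algorithm, NestPHE, has one tunable integer, the depth $H\ge1$. Let $C_0=10^6$ and
$$J=\lceil\log_2(64\sqrt n)\rceil,\qquad Z=\{\pm2^j:0\le j\le J\},$$
$$m=\lceil C_0L^2K^{1/H}\rceil,\qquad s=C_0mL,\qquad \tau=\frac1{8\sqrt{sm}}.$$
Note that $L\ge2$, $J+1\le5L$, and $|Z|\le10L$.

NestPHE maintains an upper bound $v$ on $\max\mu$, an arm $i^\circ$ whose mean is within $8\varepsilon$ of $v$, and a guess $B$ of the minimax regret.

**Algorithm 1** (NestPHE)

1. Set $v=1$, $\varepsilon=1/8$, $i^\circ=1$, and $B=\sqrt n$.
2. While $\varepsilon\ge B/n$, run a *phase* (Algorithm 2).
   - If it returns an arm $i$, set $i^\circ\gets i$ and $\varepsilon\gets7\varepsilon/8$.
   - If it returns LOWER, set $v\gets v-\varepsilon$ and then $\varepsilon\gets7\varepsilon/8$.
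   - If it returns FAIL, set $B\gets2B$.
3. Pull $i^\circ$ in all remaining rounds.

The agent stops after $n$ pulls, even in the middle of a subroutine. Within a phase, define
$$w(x)=\max\{v-x,\varepsilon\},\qquad \sigma(x)=\tfrac1{64}\sqrt{w(x)/B}.$$
Up to a constant, $\sigma(x)$ is the accuracy to which an arm with mean $x$ can be estimated at cost $B$. When a subroutine pulls one arm repeatedly, $\bar Y_t$ is the average of the first $t$ of these fresh rewards, and $\beta_t=\sqrt{8L/t}$.

**Probe$(i)$.** Pull arm $i$ until $\beta_t\le\tau\sigma(\bar Y_t)$, and return $\bar Y_t$.

### 3.1 Levels

A phase maintains nested sets $[K]=X_1\supseteq X_2\supseteq\cdots$. Level $h$ consists of the set $X_h$, a *center* $c^h\in\mathcal F$, and a *history* $\mathcal D_h$, which is a list of points.

A *point* $e=(i,z)\in X_h\times Z$ stands for the label $c^h_i+z\sigma(c^h_i)$ at arm $i$, with weight $(z\sigma(c^h_i))^{-2}$. The loss of a model $f$ on $e$ is therefore $(x_e(f)-1)^2$, where
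$$x_e(f)=\frac{f_i-c^h_i}{z\,\sigma(c^h_i)}.$$
For a list $S$ of points, $\mathrm{opt}(S)$ is the least total loss over $\mathcal F$, which one fit computes. We write $+$ for concatenation of lists.

A *pseudo-history* $S$ consists of $m$ i.i.d. uniform points of $X_h\times Z$. A point $e$ is *cheap* for $S$ if
$$\mathrm{opt}(\mathcal D_h+S+e)<\mathrm{opt}(\mathcal D_h+S)+3/4 .$$

**Flexible$(h)$.** Draw $C_0L$ independent pseudo-histories. Return the arms $i\in X_h$ such that some point $(i,z)$ is cheap for more than $1/16$ of them.

**Build$(h,X)$.** Discard levels $h,h+1,\dots$, and stop if $X$ is empty. Otherwise, set $X_h=X$ and let $\mathcal D_h$ be empty. Probe $s$ i.i.d. uniform arms of $X$. Let $c^h$ be the fit to the results, where a result $y$ has weight $\sigma(y)^{-2}$. Then call Build$(h+1,\text{Flexible}(h))$.

The *level of arm $i$* is the largest $h$ with $i\in X_h$. The *prediction* $c\in[0,1]^K$ sets $c_i=c^h_i$ for that $h$. It need not lie in $\mathcal F$.

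### 3.2 Testing the Prediction

Let $\sigma_i=\sigma(c_i)$ and $u_i(f)=(f_i-c_i)/\sigma_i$. Suppose that $c$ predicts that no arm is close to $v$. We look for a distribution over arms that separates $c$ from every model that has such an arm, and then sample from it to find an error in $c$.

**Design$(c)$.** Start with the uniform distribution $q$ on $[K]$, and repeat the following $16^JL$ times.

1. For every arm $k$ and every $y\in\{v-\varepsilon+r\varepsilon/6:r=0,1,\dots\}$ with $y\le1$, use one fit to minimize
$$\textstyle\sum_iq_iu_i(f)^2+33\,\varepsilon^{-2}(f_k-y)^2 .$$
2. If all minima exceed $33$, return $q$.
3. Otherwise, take a minimizer $f$ with value at most $33$ and update $q_i\propto q_i\exp(16^{-J}u_i(f)^2)$.

If the repetitions run out, return nothing.

**Search$(c,q)$.** In stages $j=0,\dots,J$, draw $C_0L^24^j$ i.i.d. arms from $q$. For each drawn arm $i$ with $2^j\sigma_i\le1$, pull it until
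$$\beta_t\le\max\{2^j\sigma_i,\ |\bar Y_t-c_i|/3\}.$$
If $|\bar Y_t-c_i|\ge3\cdot2^j\sigma_i$ at that time, return $i$. If no arm is returned by the end, return nothing.

**Algorithm 2** (One phase)

1. Call Build$(1,[K])$.
2. Let $c$ be the current prediction.
3. If $\max c>v-3\varepsilon$, let $i$ maximize $c_i$ and set $y=\text{Probe}(i)$. If $y\ge v-6\varepsilon$, return $i$.
4. If $\max c\le v-3\varepsilon$:
   - Set $q=\text{Design}(c)$. If there is none, return FAIL.
   - Set $i=\text{Search}(c,q)$. If there is none, return LOWER.
   - Set $y=\text{Probe}(i)$.
5. Let $h$ be the level of $i$. Choose $z\in Z$ with $(y-c_i)/(z\sigma_i)\in[2/3,4/3]$, and append $(i,z)$ to $\mathcal D_h$.
6. Call Build$(h+1,\text{Flexible}(h))$ and go to step 2.

If no such $z$ exists, or if a level $H+1$ is about to be created, the agent pulls arm 1 until the end. We show that this is unlikely.

## 4 Analysis

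Our main result is the following.

**Theorem 1.** *For every class $\mathcal F$, every $\mu\in\mathcal F$, and every $H\ge1$, NestPHE uses $\mathrm{poly}(K,n,L)$ fits and arithmetic operations, and*
$$R(n)\le C\,(11L)^{H+10}K^{3/H}\,\big(R^*(n)+\sqrt n\big).$$
*If $L\le K$ and $H=\lceil\sqrt{\log K/\log L}\,\rceil$, then*
$$R(n)\le\exp\!\big(C\sqrt{\log K\log L}\big)\,\big(R^*(n)+\sqrt n\big).$$

*Proof.* We work on a good event, defined in Section 4.2, that fails with probability $O(1/n)$. Its complement adds $O(1)$ to the regret. On this event, Lemma 7 shows that a phase that starts with $\max\mu\le v$ has three properties:

- a returned arm has mean at least $v-7\varepsilon$, and LOWER implies $\max\mu\le v-\varepsilon$;
- FAIL implies $B<8(R^*(n)+1)$;
- the phase costs at most $C(11L)^HL^9K^{3/H}B$.

By the first property and induction, $v-8\varepsilon\le\mu_{i^\circ}\le\max\mu\le v$ throughout. So step 3 of Algorithm 1 costs at most $8\varepsilon n\le8B$. By the second property, $B\le\max\{\sqrt n,16(R^*(n)+1)\}$ throughout. Each phase multiplies $B/\varepsilon$ by at least $8/7$, so there are $O(\log n)=O(L)$ phases. Summing their costs gives the first bound, and substituting $H$ gives the second.

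Each subroutine does polynomial work, because $2^J\le128\sqrt n$ and $1/\varepsilon\le\sqrt n$. Only $O(1)$ subroutine calls occur between consecutive pulls. This proves the claim on computation. ∎

### 4.1 Discussion

The bound refers to $\mathcal F$ only through its size and its true minimax regret. Any regret bound for $\mathcal F$ under Gaussian noise, proved for any algorithm, therefore transfers to NestPHE with the stated overhead.

NestPHE does not act greedily on a fitted model, and this is necessary. Take the standard example in which one arm has mean $1$, about $\log_2K$ arms with means in $\{0,1/2\}$ spell its index, and all other arms have mean $0$. Let $n=K$. Greedy PHE, Thompson sampling, and optimistic algorithms pull only arms that are optimal in some model, so their regret is $\Omega(K)$. Since $R^*(n)=O(\log^2K)$, Theorem 1 gives $K^{1/2+o(1)}$.

Finiteness of $\mathcal F$ is used only in the union bound of Lemma 2 and in (2). Both extend, with changed constants, to a compact class that has a sup-norm cover of size $e^L$ and radius $(KnL)^{-C}$. For a bounded Lipschitz model with $d$ parameters, $L$ is then $d$ up to logarithmic factors. We have not optimized the constants or the powers of $L$.

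### 4.2 Probes and Centers

Fix a phase with $\max\mu\le v$. Since $B\ge\sqrt n$ and $\varepsilon\ge B/n$, we have $B\varepsilon\ge1$. It follows that
$$\Delta_i\le w(\mu_i),\qquad \sigma\text{ is 1-Lipschitz},\qquad \max\Big\{2^{-J},\frac1{64B}\Big\}\le\sigma(x)\le\frac{w(x)}{64}.\tag{1}$$

We say that a statement about one subroutine call holds *w.h.p.* if, given the past, it fails with probability $O(n^{-2})$. In one run of repeated pulls of arm $i$, we have $|\bar Y_t-\mu_i|\le\beta_t$ for all $t\le n$, except with probability $2ne^{-4L}$. The *good event* is that these inequalities hold in all runs and that all w.h.p. statements below hold in all calls. There are $O(n)$ runs and calls, so it fails with probability $O(1/n)$. The lemmas of this section are stated on this event.

**Lemma 1.** *Probe$(i)$ costs at most $CLB/\tau^2$. Its result $y$ satisfies $|y-\mu_i|\le\tau\sigma(y)$ and $\sigma(y)\le2\sigma(\mu_i)$.*

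*Proof.* The stopping rule gives the first inequality, and the Lipschitz property gives the second. Once $\beta_t\le\tau\sigma(\mu_i)/2$, we have $\sigma(\bar Y_t)\ge\sigma(\mu_i)/2$, and the probe stops. So it makes at most $CL/(\tau\sigma(\mu_i))^2$ pulls. Each costs at most $w(\mu_i)=64^2B\sigma(\mu_i)^2$. ∎

Call an arm $i\in X_h$ *clean* if $|c^h_i-\mu_i|\le\sigma(c^h_i)/\sqrt m$.

**Lemma 2.** *At every level, all but a $1/(2m)$ fraction of $X_h$ is clean.*

*Proof.* By Lemma 1, the loss of $\mu$ on the $s$ probes is at most $s\tau^2$, and hence so is the loss of $c^h$. Thus every probed arm $i$, with result $y$, satisfies
$$|c^h_i-\mu_i|\le2\sqrt s\,\tau\sigma(y)\le\frac{\sigma(\mu_i)}{2\sqrt m}.$$
Consider a fixed model that exceeds the bound on the right on more than a $1/(2m)$ fraction of $X_h$. It obeys this bound on all $s$ sampled arms with probability at most $e^{-C_0L/2}$. By a union bound over $\mathcal F$, w.h.p. $c^h$ is not such a model. Finally, any arm that obeys the bound has $\sigma(\mu_i)\le2\sigma(c^h_i)$, and so it is clean. ∎

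### 4.3 Effect of Pseudo-Rewards

This section contains the main argument. Fix one level, from its creation until it is discarded. Define the gain of a model on a point, and the best total gain on a list, by
$$g_e(f)=1-(x_e(f)-1)^2=2x_e(f)-x_e(f)^2,\qquad \Psi(S)=\max_{f\in\mathcal F}\sum_{e\in S}g_e(f).$$
Appending a point raises $\Psi$ by at most $1$. A point $e$ is cheap for $S$ exactly when $\Psi(\mathcal D_h+S+e)-\Psi(\mathcal D_h+S)>1/4$.

Let $\pi(e)$ be the probability that $e$ is cheap for a random pseudo-history, given the current $\mathcal D_h$. By Hoeffding's inequality and a union bound over $X_h\times Z$, Flexible$(h)$ estimates every $\pi(e)$ within $1/32$ w.h.p.

Suppose that the points of a list $S$ have independent uniform signs, given their arms and magnitudes. For any $a>0$ and any fixed $f$, the inequality $\cosh t\le e^{t^2/2}$ gives
$$\mathbb E\exp\Big(\frac a2\sum_{e\in S}\big(2x_e(f)-ax_e(f)^2\big)\Big)\le1 .$$
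Summing over $f$ and applying Jensen's inequality yields
$$\mathbb E\max_{f\in\mathcal F}\sum_{e\in S}\big(2x_e(f)-ax_e(f)^2\big)\le\frac{2L}a.\tag{2}$$

**Lemma 3.** *If every point appended to $\mathcal D_h$ satisfies $|x_e(\mu)-1|\le1/2$, then $|\mathcal D_h|\le10L$.*

*Proof.* Let $\mathbb E^\circ$ be the expectation over a pseudo-history $S$, conditioned on all of its arms being clean. By Lemma 2, this condition has probability at least $1/2$. It leaves the signs independent and uniform. Define the potential
$$\Phi=\mathbb E^\circ\,\Psi(\mathcal D_h+S)-\sum_{e\in\mathcal D_h}g_e(\mu).$$
Initially $\Phi\le2L$, by (2) with $a=1$. Taking $f=\mu$ in the definition of $\Psi$ shows that, at all times,
$$\Phi\ge\mathbb E^\circ\sum_{e\in S}g_e(\mu)=-\mathbb E^\circ\sum_{e\in S}x_e(\mu)^2\ge-1 .$$

Now suppose that $e=(i,z)$ is appended. Arm $i$ has level $h$, so the latest call of Flexible$(h)$ did not return it. That call used the current $\mathcal D_h$, so $\pi(e)\le1/8$. Under the conditioning, $e$ is thus cheap with probability at most $1/4$. Hence the first term of $\Phi$ grows by at most $1/4+1/4$, while $g_e(\mu)\ge3/4$. Each appended point therefore lowers $\Phi$ by at least $1/4$, and $|\mathcal D_h|\le8L+4\le10L$. ∎

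**Lemma 4.** *If $|\mathcal D_h|\le10L$, then Flexible$(h)$ returns fewer than $K^{-1/H}|X_h|$ arms.*

*Proof.* Let $S=(e_1,\dots,e_{m+1})$ be i.i.d. uniform points, and let $\hat f$ attain $\Psi(\mathcal D_h+S)$. Write $x_k=x_{e_k}(\hat f)$. The center lies in $\mathcal F$ and has zero gain on every point. Therefore $0\le\Psi(\mathcal D_h+S)\le10L+\sum_k(2x_k-x_k^2)$. Rearranging and applying (2) with $a=1/2$ gives
$$\tfrac12\,\mathbb E\sum_kx_k^2\le10L+\mathbb E\sum_k\big(2x_k-\tfrac12x_k^2\big)\le14L .$$

Let $S_{-k}$ be $S$ without $e_k$. If $e_k$ is cheap for $S_{-k}$, then
$$\tfrac14<\Psi(\mathcal D_h+S)-\Psi(\mathcal D_h+S_{-k})\le g_{e_k}(\hat f)\le2x_k .$$
So the expected number of such $k$ is at most $64\cdot28L=1792L$. By exchangeability, this expectation equals $m+1$ times the average of $\pi$ over $X_h\times Z$.

Every returned arm has a point with $\pi(e)\ge1/32$. By Markov's inequality, the fraction of returned arms is at most $32\cdot1792\,L|Z|/m<K^{-1/H}$. ∎

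### 4.4 Design and Search

The next lemma is the only place where $R^*(n)$ enters.

**Lemma 5.** *Let $\max c\le v-3\varepsilon$. If Design$(c)$ returns $q$, then $\sum_iq_iu_i(f)^2>32$ for all $f\in\mathcal F$ with $\max f\ge v-\varepsilon$. If $B\ge8(R^*(n)+1)$, then it does return some $q$.*

*Proof.* If $f_k\ge v-\varepsilon$, then some grid value $y$ is within $\varepsilon/6$ of $f_k$. The second term of the objective is then below $1$, which proves the first claim.

For the second claim, we first construct a distribution $q^*$ such that
$$\textstyle\sum_iq^*_iu_i(f)^2\ge64\quad\text{for all }f\in\mathcal F\text{ with }\max f\ge v-2\varepsilon.\tag{3}$$
Take an algorithm whose regret on $\mathcal F$ is at most $R^*(n)+1$ under Gaussian noise. Let $\mathbb P_f$ and $\mathbb P_c$ be the laws of its run when the means are $f$ and $c$. Put $w_i=v-c_i\in[3\varepsilon,1]$, and stop at the first round $T$ with $\sum_{t\le T}w_{I_t}\ge3B$. Then $T\le n$, and the stopped sum is at most $4B$. Let $N_i$ be the number of pulls of arm $i$ up to round $T$.

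Fix $f$ as in (3) and put $A=\sum_iN_i(f_i-c_i)^2$. Under $f$, the gap of arm $i$ is at least
$$w_i-2\varepsilon-|f_i-c_i|\ge w_i/3-|f_i-c_i| .$$
On the event $\{A\le1/4\}$, the cost under $f$ is thus at least $B-\sqrt{nA}\ge B/2$. By Markov's inequality, $\mathbb P_f(A\le1/4)\le1/4$.

Suppose that $\mathbb E_cA\le1/16$. Then $\mathbb P_c(A\le1/4)\ge3/4$. The KL divergence between the stopped runs is $\mathbb E_cA/2$, so by Pinsker's inequality the two probabilities differ by at most $1/8$. This is a contradiction, and hence $\mathbb E_cA>1/16$. The distribution $q^*_i\propto w_i\,\mathbb E_cN_i$ does not depend on $f$, and it satisfies
$$\textstyle\sum_iq^*_iu_i(f)^2\ge64^2B\,\mathbb E_cA/(4B)\ge64 .$$

Now suppose that Design runs all $N=16^JL$ repetitions, selecting models $f^1,\dots,f^N$. Each of them has $|f^t_k-y|\le\varepsilon$ for its pair $(k,y)$, and so $\max f^t\ge v-2\varepsilon$. The updates are exponential weights with gains in $[0,4^J]$ and rate $16^{-J}$. Their standard regret bound is $16^J\log K+N/8\le2N$. Therefore
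$$\frac1N\sum_t\sum_iq^*_iu_i(f^t)^2\le33+2,$$
which contradicts (3). ∎

**Lemma 6.** *Write $u_i=u_i(\mu)$. Search$(c,q)$ costs at most $CL^4B$. Any arm that it returns has $|u_i|\ge2$. If $\sum_iq_iu_i^2>32$, then it returns an arm.*

*Proof.* Consider an arm $i$ drawn in stage $j$. If it is returned, then $\beta_t\le|\bar Y_t-c_i|/3$, and so $|u_i|\ge2\cdot2^j$. If it is pulled and not returned, then $\beta_t\le2^j\sigma_i$, and so $|u_i|<4\cdot2^j$. If it is skipped, then $|u_i|<2^j$.

Let $P_j=q\{i:|u_i|\ge4\cdot2^j\}$. Call stage $j$ *heavy* if $P_j\ge4^{-j}/(4(J+1))$. A heavy stage draws no arm with $|u_i|\ge4\cdot2^j$ with probability at most $e^{-C_0L/20}$. So w.h.p. the search returns an arm no later than the first heavy stage. Since
$$\textstyle\sum_iq_iu_i^2\le16+64\sum_{j=0}^J4^jP_j,$$
a heavy stage exists when the left side exceeds $32$.

It remains to bound the cost. In stage $j$, the pulls of arm $i$ stop once $\beta_t\le\sigma_i\max\{2^j,|u_i|/4\}$, and this threshold is at most $1$. By (1),
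$$\Delta_i\le w(c_i)+\sigma_i|u_i|\le64^2B\sigma_i^2(1+|u_i|).$$
So this draw costs at most
$$CLB\,\frac{1+|u_i|}{\max\{2^j,|u_i|\}^2}\le CLB\,4^{-j}\big(1+\min\{|u_i|,2^j\}\big).$$
If no stage before $j$ is heavy, then the mean of $\min\{|u_i|,2^j\}$ under $q$ is at most $4+8\sum_{k<j}2^kP_k\le20$. By Hoeffding's inequality, w.h.p. its average over the $C_0L^24^j$ draws is at most $21$, in all such stages. Each stage that is reached therefore costs at most $CL^3B$, and there are at most $5L$ stages. ∎

### 4.5 One Phase

**Lemma 7.** *A phase that starts with $\max\mu\le v$ has the three properties listed in the proof of Theorem 1.*

*Proof.* An arm returned in step 3 has $y\ge v-6\varepsilon$, so $\mu_i\ge v-7\varepsilon$ by Lemma 1 and (1). The claims about LOWER and FAIL follow from Lemmas 5 and 6.

Next, we show that $|u_i|\ge2$ in step 5, where $u_i=u_i(\mu)$. After step 4, this is Lemma 6. After step 3, we have $y<v-6\varepsilon$, and so $v-\mu_i\ge\frac{63}{64}(v-y)>5\varepsilon$. Thus $c_i-\mu_i>2\varepsilon\ge2\sigma_i$.

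Let $\hat u=(y-c_i)/\sigma_i$. By Lemma 1 and (1),
$$|\hat u-u_i|\le2\tau\sigma(\mu_i)/\sigma_i\le2\tau(1+|u_i|)\le|u_i|/10 .$$
Since $2\le|u_i|\le2^J$, the required $z$ exists, and $x_{(i,z)}(\mu)=u_i/z\in[1/2,3/2]$. So Lemmas 3 and 4 apply to every level. By Lemma 4, a level $H+1$ would have fewer than one arm, so it is never created.

By Lemma 3, level $h+1$ is created at most $10L+1$ times while one instance of level $h$ exists. Hence the phase has $O((11L)^H)$ level creations and passes through step 2. A creation costs at most $CsLB/\tau^2\le CL^9K^{3/H}B$. A pass costs at most $CL^4B+CLB/\tau^2$, which obeys the same bound. ∎

## 5 Lower Bound

We now show that the factor in Theorem 1 has the right form, even for agents that make superpolynomially many fits.

**Theorem 2.** *There is a constant $C_1$ such that the following holds for all integers $K\ge C_1$ and $L$ with $(\log K)^{C_1}\le L\le K^{1/C_1}$. There is a horizon $n\le K$ such that, for every agent that makes at most $\exp(L^{1/10})$ fits, there are a class with $\log|\mathcal F|\le L$, a tie-breaking rule for fits, and $\mu\in\mathcal F$ with*
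$$R(n)\ge\exp\!\Big(\tfrac1{40}\sqrt{\log K\log L}\Big)\big(R^*(n)+\sqrt n\big).$$
*This holds whether the agent's rewards are noiseless or have $\mathcal N(0,1)$ noise.*

Here and in Appendix A, we take $C_1$ large and use without comment inequalities that hold for large $L$. Set
$$\lambda=L^{1/8},\qquad\delta=e^{-\lambda},\qquad Q=e^{L^{1/10}},\qquad D=2\lceil L^{1/4}\rceil,$$
$$H=\Big\lfloor\tfrac12\sqrt{\log K/\log L}\Big\rfloor\ge16,\qquad n=(D/2)^H,\qquad G=100n.$$
Let $k_0=L$ and $k_{h+1}=DG(L^2k_h+L)$. Then $k_{h+1}\le L^{H+4}k_h$, and so $k_H+G\le L^{2H^2}\le K$.

A *puzzle* in dimension $k$ consists of:

- nonempty sets of words $V^1,\dots,V^G\subseteq\{0,1\}^k$;
- a secret word $x^*\in\{0,1\}^k$;
- a rule that selects, for each $\theta\in\mathbb R^k$ and each $j$, a maximizer of $\langle\theta,\cdot\rangle$ over $V^j$.

The puzzle is *$d$-readable* if some decision tree of depth $d$ outputs $j$ on every word of $V^j$, for all $j$, and outputs $0$ on $x^*$. A vector $\theta$ *exposes* the puzzle if $\langle\theta,x^*\rangle>\max_{x\in V^j}\langle\theta,x\rangle$ for some $j$.

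A *player* may adaptively read bits of $x^*$ and submit up to $Q$ vectors. It wins when a submitted vector exposes the puzzle. After any other submission, it receives the $G$ selected maximizers.

*Proof of Theorem 2.* Draw a puzzle from Theorem 3 in Appendix A with $h=H$, and draw an independent uniform $j^*\in[G]$. Use $k_H$ signal arms and $G$ payoff arms, and give all other arms mean $0$. With $\mathbf e_j$ the $j$-th unit vector, let $\mathcal F$ consist of the models $(x/2,\mathbf e_j)$ for $j\in[G]$ and $x\in V^j$, together with $\mu=(x^*/2,\mathbf e_{j^*})$. Then $\log|\mathcal F|\le L$.

Each arm takes at most two values. So any least-squares loss at $(x/2,\mathbf e_j)$ has the form $\gamma_j-\langle\theta,x\rangle$, where $\gamma$ and $\theta$ are determined by the input. Let a fit return the best of the $G$ models given by the selected maximizers, unless $\mu$ is strictly better. The latter requires that $\theta$ exposes the puzzle.

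Simulate the first $n-1$ rounds of the agent as a player. Treat every payoff arm as having mean $0$, answer pulls of signal arms by reading $x^*$, and add noise if needed. This player reads fewer than $n$ bits, so it wins with probability at most $1/16$. Its run is independent of $j^*$, so it pulls payoff arm $j^*$ with probability at most $1/100$. If neither happens, the simulation is the true run, and its cost is at least $(n-1)/2$.

The puzzle is $d$-readable for $d=(H+1)DL$, except with probability $1/100$. Hence some readable realization has $R(n)\ge0.9(n-1)/2\ge n/4$.

An algorithm that knows this class can follow the decision tree, reading each bit with $O(\log(dn))$ pulls, and then commit to the optimal arm. Thus $R^*(n)\le Cd\log(dn)\le L^2\le\sqrt n$. It follows that
$$\frac{R(n)}{R^*(n)+\sqrt n}\ge\frac{\sqrt n}8\ge\frac{L^{H/8}}8\ge\exp\!\Big(\tfrac1{40}\sqrt{\log K\log L}\Big).\qquad∎$$

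## 6 Related Work

Our results are connected to four lines of work.

*Exploration by perturbation.* PHE was analyzed for independent arms and linear models by Kveton et al. [2019a; 2019b]. Variants for generalized linear models were studied by Kveton et al. [2020] and Janz et al. [2024]. Ishfaq et al. [2021] treat classes of bounded eluder dimension under an anti-concentration assumption. These methods are greedy in the perturbed fit. We keep i.i.d. pseudo-rewards, but use them to decide which predictions to trust.

*Reductions to regression.* Foster et al. [2018] compute confidence bounds by adding a weighted artificial example to a fit, and Design uses the same device. Simchi-Levi and Xu [2022] obtain $\tilde O(\sqrt{Kn\log|\mathcal F|})$ regret from offline regression. Qin and Zhang [2026] replace $K$ with a coverage-based coefficient. Both results allow i.i.d. contexts and need far fewer fits than ours, but neither bound tracks $R^*(n)$. For example, on $\{\mathbf 1-\mathbf e_j:j\in[K]\}$, the coverage and the eluder dimension are of order $K$, while $R^*(n)=O(\log n)$.

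*Optimal exploration for arbitrary classes.* Foster et al. [2021; 2023] reduce decision making to online estimation. The change of measure behind (3) follows their lower-bound method. Foster et al. [2024] show that offline estimators suffice information-theoretically, by a conversion that is not computationally efficient. The loop that predicts, tests, and records a counterexample comes from exact learning with membership queries [Hegedűs, 1995]. Amin et al. [2011] developed a related approach for bandits. Yan and Zhang [2022] implement such a loop with oracles, one of which is a mistake-bounded online learner. Our levels remove the need for that learner. Their analysis uses the offset inequality (2) of Liang et al. [2015] and a leave-one-out count in the style of Gärtner and Welzl [2001].

*Hardness.* Brukhim et al. [2025] show that bandits with exponentially many arms can be NP-hard even when fitting is easy. This is consistent with Theorem 1, which allows time polynomial in $K$. Hazan and Koren [2016] and Wu [2026] prove oracle lower bounds for online prediction. The latter is the closest to Theorem 2, and it also uses an iterated construction. A bandit agent chooses its own queries, so our hidden structure must also withstand direct inspection.

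## 7 Conclusions

Refitting on pseudo-rewards is enough to explore any structured $K$-armed bandit at nearly its minimax regret. The price of accessing the class only by fitting is $\exp(\Theta(\sqrt{\log K\log L}))$. When $L$ is polylogarithmic in $K$, this is smaller than every power of $K$ and larger than every power of $L$.

Several questions remain open. Our upper bound has an additive $\sqrt n$ term, and our lower bound is proved at one horizon for each $K$ and $L$. NestPHE is polynomial, but its constants are far from practical. It also does not handle contexts. Lemmas 3 and 4 need little more than samples from $X_h$, so an extension to i.i.d. contexts seems plausible. It would require a substitute for repeated pulls of the same arm.

## A Technical Lemmas

We use the notation of Section 5. The following standard fact is due to Haussler and Welzl [1987].

Call a set $U$ an *$\eta$-net* for a distribution $\nu$ on $\{0,1\}^k$ if
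$$\nu\{x:\langle\theta,x\rangle>\max_{u\in U}\langle\theta,u\rangle\}\le\eta\quad\text{for every }\theta.$$
By Sauer's lemma, halfspaces cut out at most $e^{3k^2}$ subsets of the cube. By a union bound, $\lceil4k^2/\eta\rceil$ i.i.d. samples from $\nu$ form an $\eta$-net with probability at least $1-e^{-k^2}$.

**Theorem 3.** *For each $h\in\{0,\dots,H\}$, there is a random puzzle in dimension $k_h$ such that:*

*(a) $\log(1+\sum_j|V^j|)\le(h+1)L^{3/4}\le L$;*

*(b) it is $(h+1)DL$-readable, except with probability $(2D)^he^{-L/2}$;*

*(c) every player that reads fewer than $(D/2)^h$ bits wins with probability at most $1/16$.*

*Proof.* For $h=0$, let each $V^j$ consist of $\lceil4L^2/\delta\rceil$ uniform words of $\{0,1\}^L$, and let $x^*$ be another uniform word, all independent. Break ties lexicographically. There are at most $e^{3\lambda}$ words, which gives (a). They are distinct except with probability $e^{6\lambda}2^{-L}\le e^{-L/2}$, which gives (b). A player that reads no bits follows, until it wins, a sequence of vectors that does not depend on $x^*$. By the net property, it wins with probability at most $Ge^{-L^2}+Q\delta\le1/16$.

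For the step from $h$ to $h+1$, take $D$ independent puzzles $(V_b^j,x^*_b)$ in dimension $k_h$. Take the set $U$ of Lemma 8 and $D$ independent copies $T_1,\dots,T_D$ of its random map. Define
$$x^*=(T_1x_1^*,\dots,T_Dx^*_D),$$
$$V^j=\bigcup_{b=1}^D\ \{T_1x_1^*\}\times\dots\times\{T_{b-1}x^*_{b-1}\}\times T_bV_b^j\times U^{D-b}.$$
We call the $b$-th set in this union *stage $b$*. Since $T_b$ is affine, block $b$ of a vector $\theta$ induces a vector for puzzle $b$. The new rule selects a maximizer from the earliest stage that contains one. It uses the rule of puzzle $b$ in block $b$, and lexicographic order in $U$.

The logarithm in (a) grows by at most $\log(D+1)+D\log|U|\le L^{3/4}$.

For (b), read in each block the $L$ coordinates given by Lemma 8(iii). The last block in which they are all ones is $b$ for a word of stage $b$, and is $D$ for $x^*$. Then run the tree of that block's puzzle. The depth grows by $DL$, and the failure probability is at most $D((2D)^he^{-L/2}+e^{-L})$.

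For (c), fix a player that reads fewer than $(D/2)^{h+1}\le n$ bits. We run it in a *modified game* with a pointer $b$, initially $1$:

- A read in a block after $b$ is answered by $0$. Other reads are answered correctly.
- When $\theta$ is submitted, the pointer advances for as long as $\theta$ exposes the puzzle that it points to.
- If the pointer passes $D$, the player wins. Otherwise, it receives the selected maximizers over stages $1,\dots,b$.

*The two games rarely differ.* Call a read *bad* if its answer is wrong. Call a submission *bad* if, after the pointer stops at $b$, there are $b'>b$ and a word $x$ of puzzle $b'$, possibly $x^*_{b'}$, with
$$\langle\theta_{b'},T_{b'}x\rangle>\max_{u\in U}\langle\theta_{b'},u\rangle .$$
Until the pointer reaches $b'$, the modified game does not depend on $T_{b'}$ or on puzzle $b'$. By Lemma 8(i) and (ii), some action is therefore bad with probability at most $n/G+4QD\delta\le1/32$.

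Consider a submission that is not bad and leaves the pointer at $b\le D$. For each $j$, the best word of stage $b$ is at least as good as $x^*$ and as every word of a later stage. Indeed, these words agree before block $b$, puzzle $b$ is not exposed, and $U$ is at least as good in each later block. So the true game gives the same answer, and the player does not win it at this submission. Thus a win in the true game requires a bad action or a win in the modified game.

*The modified game is rarely won.* Let $E_b$ be the event that the pointer passes $b$ with fewer than $(D/2)^h$ reads made while it equals $b$. Condition on the player's randomness, all maps, and puzzles $1,\dots,b-1$. These determine $E_1,\dots,E_{b-1}$ and the play until the pointer reaches $b$.

While the pointer equals $b$, each read can be simulated by at most one read of $x^*_b$, and each submission by one submission to puzzle $b$. By induction, $E_b$ has conditional probability at most $1/16$. A win requires at least $D/2$ of these events, which has probability at most $2^D16^{-D/2}\le1/32$. Adding the two bounds gives (c). ∎

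**Lemma 8.** *Let $k\le K$ and $k'=G(L^2k+L)$. There are a set $U\subseteq\{0,1\}^{k'}$ with $\log|U|\le40\lambda^2$ and a random map $T:\{0,1\}^k\to\{0,1\}^{k'}$ with the following properties. Each output bit is a constant, an input bit, or a negated input bit, and every input bit is used. Moreover:*

*(i) Each fixed output bit is identically zero with probability at least $1-1/G$.*

*(ii) For every $\theta$ and every $W\subseteq\{0,1\}^k$ with $\log|W|\le L$,*
$$\mathbb P\Big(\max_{x\in W}\langle\theta,Tx\rangle>\max_{u\in U}\langle\theta,u\rangle\Big)\le4\delta .$$

*(iii) Except with probability $e^{-L}$, there are $L$ coordinates on which every $Tx$ is all ones and no $u\in U$ is all ones.*

*Proof.* Split the $k'$ coordinates into groups of size $G$. There is one group for each pair $(i,r)\in[k]\times[L^2]$, and there are $L$ extra groups. Let $\omega$ pick one coordinate in each group, uniformly and independently.

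For $\xi\in\{\pm1\}^{[k]\times[L^2]}$, define the word $\phi_\omega(\xi)$. It equals $(1+\xi_{i,r})/2$ at the picked coordinate of group $(i,r)$, equals $1$ at the picked coordinates of the extra groups, and is $0$ elsewhere. Let $U$ be an $\eta$-net for the law of $\phi_\omega(\xi)$ under uniform $\omega$ and $\xi$, drawn from its support, with $\eta=\delta e^{-36\lambda^2}/144$. Then $\log|U|\le40\lambda^2$.

To define $T$, draw $\omega$, uniform signs $\zeta_{i,r}$, and uniform indices $r_i\in[L^2]$, all independently. Let $\xi(x)$ be $\zeta$ with entry $(i,r_i)$ negated whenever $x_i=1$. Set $Tx=\phi_\omega(\xi(x))$.

Claim (i) holds because a fixed coordinate is picked with probability $1/G$. For (iii), take the picked coordinates of the extra groups. A fixed $u\in U$ is all ones there with probability $G^{-L}$, and $|U|G^{-L}\le e^{-L}$.

For (ii), write $\langle\theta,\phi_\omega(\xi)\rangle=\alpha+\langle p,\xi\rangle$, where $\alpha$ and $p$ depend on $\omega$. By convex duality,
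$$M(p):=\max\{\langle p,y\rangle:\|y\|_\infty\le1,\ \|y\|_2\le3\lambda\}=\min_{p=p'+p''}\big(\|p'\|_1+3\lambda\|p''\|_2\big).$$
Suppose that $\omega$ satisfies $\alpha+M(p)>\max_{u\in U}\langle\theta,u\rangle$. By Lemma 9, $\phi_\omega(\xi)$ then beats all of $U$ with probability at least $\eta/\delta$ over uniform $\xi$. Since $U$ is an $\eta$-net, such $\omega$ have probability at most $\delta$.

It remains to show, for fixed $\omega$, that $\max_{x\in W}\langle p,\xi(x)\rangle\le M(p)$ with probability at least $1-3\delta$. We always have $\langle p',\xi(x)\rangle\le\|p'\|_1$. So it suffices to prove $\max_{x\in W}\langle a,\xi(x)\rangle\le3\lambda$ with that probability for a fixed unit vector $a$. We have
$$\langle a,\xi(x)\rangle=\langle a,\zeta\rangle-2\sum_ix_i\,a_{i,r_i}\zeta_{i,r_i}.$$
Call an entry of $a$ *large* if its absolute value exceeds $1/L$. Each of the following three bounds fails with probability at most $\delta$.

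- By Hoeffding's inequality, $\langle a,\zeta\rangle\le\sqrt{2\lambda}$.
- There are at most $L^2$ large entries. The number $N$ of indices $i$ with $a_{i,r_i}$ large is thus a sum of independent indicators with mean at most $1$. So $\mathbb Ee^N\le e^2$, and $N\le\lambda+2$. These terms contribute at most $2\lambda+4$.
- Let $Y_x$ be the contribution of the remaining terms. Since $\cosh t\le1+t^2$ for $|t|\le1$, we have $\mathbb Ee^{LY_x/2}\le\prod_i(1+\sum_ra_{i,r}^2)\le e$. By a union bound, $\max_{x\in W}Y_x\le2(L+1+\lambda)/L\le4$.

The total is at most $\sqrt{2\lambda}+2\lambda+8\le3\lambda$. ∎

The last lemma is a variant of a tail bound of Montgomery-Smith [1990]. We prove it because we cannot afford to lose a constant factor in the threshold.

**Lemma 9.** *For uniform signs $\xi$ and any $p$, we have $\mathbb P(\langle p,\xi\rangle\ge M(p))\ge e^{-36\lambda^2}/144$.*

*Proof.* By symmetry, assume $p\ge0$, and let $y\ge0$ attain $M(p)$. Raise every entry of $y$ above $1/2$ to $1$. The result $y'$ satisfies $\langle p,y'\rangle\ge M(p)$ and $\|y'\|_2^2\le36\lambda^2$.

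Let $\nu$ be the product law on signs with mean $y'$, and let $X=\langle p,\xi-y'\rangle$. Under $\nu$, each $\xi_i-y'_i$ either vanishes, or is bounded by $3/2$ in absolute value and has variance at least $3/4$. So its fourth moment is at most three times its squared variance, and $\mathbb E_\nu X^4\le3(\mathbb E_\nu X^2)^2$. Since $X$ has mean zero, the Hölder and Cauchy–Schwarz inequalities give
$$\sqrt{\mathbb E_\nu X^2/3}\le\mathbb E_\nu|X|=2\,\mathbb E_\nu\max\{X,0\}\le2\sqrt{\nu(X\ge0)\,\mathbb E_\nu X^2}.$$
Hence $\nu(X\ge0)\ge1/12$, which also holds if $X$ vanishes.

The density of $\nu$ with respect to the uniform law has second moment $\prod_i(1+y_i'^2)\le e^{36\lambda^2}$. One more application of Cauchy–Schwarz gives $1/144\le e^{36\lambda^2}\,\mathbb P(X\ge0)$. ∎
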